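\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tl}{T_{\rm lin}}
\newcommand{\Tn}{T_{\rm node}}
\newcommand{\Td}{T_{\rm dir}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{The spectral gap of a Jackson network\\ up to a single-node error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ergodic open Jackson networks with arbitrary routing and arbitrary state dependent service rates, whose stationary marginals are strongly light-tailed (otherwise the spectral gap is zero). We prove that $\Tl\le 1/Gap\le \Tl+2\Delta$. Here $\Tl$ is the largest eigenvalue of an explicit matrix built from the flows and the queue length variances, and $\Delta$ is a maximum of single-node terms. The constant $2$ is optimal. Suppose in addition that the nonzero flows and the variances are bounded below, and that the Poincar\'e constants of the nodes are bounded above. Then $Gap\cdot\Tl\to1$ as the gap tends to zero, uniformly in the size and the topology of the network. Under the same bounds, and for nondecreasing concave service rates, a small exponential rate of convergence in total variation is asymptotically the reciprocal of an explicit Perron root, whether or not the routing is reversible. We also determine the gap up to a universal factor for unimodal service rates, and we give bounds for product form unreliable networks.
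\end{abstract}

\section{Introduction}

Let ${\bf Z}=(Z_t,\ t\ge0)$ be the queue length process of an ergodic open Jackson network, with generator $\Q$, semigroup $(P_t)$ and stationary distribution $\pi$. We write $E$, $\Var$, $\Cov$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the mean, variance, covariance, scalar product and $L^2$ norm under $\pi$. Two numbers describe the speed of convergence to $\pi$. The first is the spectral gap
\[
Gap(\Q)=\inf\{-\langle f,\Q f\rangle:\ f\text{ bounded},\ \Var f=1\},\qquad T:=1/Gap(\Q),
\]
for which $\|P_tf-Ef\|\le e^{-t/T}\|f-Ef\|$. The second, $\alpha_0$, is the supremum of those $\alpha$ for which $\|\delta_nP_t-\pi\|_{tv}=O(e^{-\alpha t})$ for every initial state $n$. Always $\alpha_0\ge Gap(\Q)$. Without reversibility the two numbers can be of different orders.

Exact values are rare. Networks of infinite server nodes were treated by Blanc \cite{Blanc84}. For single server queues in series the relaxation time is that of the bottleneck, see \cite{Blanc85}, \cite{DW}. For constant service rates, exponential convergence was proved in \cite{FMMS}. Ignatiouk-Robert and Tibi \cite{IT} bounded the essential spectral radius by a bottleneck expression and showed that it is exact in several cases. Lorek and Szekli \cite{LS} allowed state dependent rates, bounded above and away from zero, and unreliable nodes. They proved that the gap is positive exactly when all marginals of $\pi$ are strongly light-tailed. They expected the speed to be a combined effect of these tails and of the routing, and they asked for good computable bounds, since their general bound was off by about five orders of magnitude in their examples.

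Better estimates come from comparing Dirichlet forms. See Daduna and Szekli \cite{DS08}, \cite{DS15} for open networks, and Morris \cite{Morris} and Hermon and Salez \cite{HS} for closed ones. The last paper, which is closest to ours, finds the order of magnitude of the gap for unit service rates and doubly stochastic routing. In an open network, comparison bounds $T$ from above in terms of the Poincar\'e constants $C_i$ of the nodes, while linear test functions bound it from below in terms of the variances $\sigma_i^2$. For identical nodes the two bounds differ by the factor $C_i/\sigma_i^2$. This factor is $(1+\sqrt\rho)^2$ for an $M/M/1$ node with load $\rho$, and it can be arbitrarily large for state dependent rates. Exact reductions of the gap to one or two particles are known for exclusion and exchange models, see, e.g., \cite{Salez}, \cite{CQS}. There the generator preserves linear functions, which is not the case here.

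We show that the variances give the main term, and that the Poincar\'e constants enter only through an additive error paid at one node:
\[
\Tl\le T\le\Tl+2\max_i G_{ii}(C_i-\sigma_i^2).
\]
Here $\Tl$ is the bound given by linear functions, and $G_{ii}$ is the effective resistance between node $i$ and the outside. This is Theorem \ref{main}. It holds for every ergodic open Jackson network with finite $C_i$, with no monotonicity, homogeneity or reversibility assumption. Under uniform local bounds on the parameters (condition (H) below), it gives $T=\Tl+O(\Tl^{1/2})$ for any topology. Theorem \ref{rate} is the counterpart for $\alpha_0$. Under (H), and for nondecreasing concave rates, it gives $1/\alpha_0=\Td+O(\Td^{3/4})$ as the explicit Perron root $\Td$ tends to infinity.

Our main tool is the Hoeffding decomposition \cite{Hoeffding}, \cite{ES}, applied to a function and to its gradient at the same time. That a variance can take the place of a Poincar\'e constant is known for sums of many independent variables, see Johnson \cite{Johnson} and Courtade \cite{Courtade}. The weights in the proof of Theorem \ref{rate}(i) extend the classical diagonal Lyapunov function of an M-matrix \cite{BP} from nodes to sets of nodes. Part (ii) uses the familiar second class customer, see, e.g., \cite{BKS}.

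Section 2 describes the network and the constants attached to its nodes. Section 3 states the two theorems. Section 4 contains bounds with universal constants and bounds for unreliable networks. The main proofs are in Section 5, and examples are in Section 6.

\section{Description of the network process}

Let $M=\{1,\dots,m\}$ be the set of nodes, and let $M_0=M\cup\{0\}$, where $0$ is the outside. The routing matrix $R=(r_{ij})_{i,j\in M_0}$ is stochastic and irreducible. Customers arrive at rate $\lambda_0=\lambda>0$, and $\lambda_1,\dots,\lambda_m$ solve the traffic equations $\lambda_j=\sum_{i\in M_0}\lambda_ir_{ij}$, $j\in M_0$. We call $\lambda_ir_{ij}$ the \emph{flow} from $i$ to $j$. Node $i$ serves at rate $\mu_i(k)\in(0,\infty)$ when it holds $k\ge1$ customers, and $\mu_i(0)=0$. The rates need not be bounded. With unit vectors $e_i$, $e_0=0$ and $\mu_0\equiv\lambda$, the generator is
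\begin{equation}\label{gen}
\Q f(n)=\sum_{i,j\in M_0}\mu_i(n_i)r_{ij}\,[f(n-e_i+e_j)-f(n)],\qquad n\in\Z_+^m .
\end{equation}
We assume ergodicity, so that $\pi=\pi_1\otimes\dots\otimes\pi_m$, where
\begin{equation}\label{bal}
\pi_i(k+1)\mu_i(k+1)=\lambda_i\pi_i(k).
\end{equation}

Every vector $v\in\R^M$ is extended by $v_0=0$. Define the $m\times m$ matrices
\[
B=\big(\lambda_i(\delta_{ij}-r_{ij})\big)_{i,j\in M},\qquad A=\tfrac12(B+B^\top),\qquad G=A^{-1}.
\]
By the traffic equations,
\begin{gather}
(Bv)_i=\sum_{j\in M_0}\lambda_ir_{ij}(v_i-v_j),\qquad (B^\top v)_i=\sum_{j\in M_0}\lambda_jr_{ji}(v_i-v_j),\label{B}\\
v\cdot Av=\tfrac12\sum_{i,j\in M_0}\lambda_ir_{ij}(v_i-v_j)^2 .\label{A}
\end{gather}
Irreducibility implies that $A$ is positive definite and that $B^{-1}$ has nonnegative entries. The number
\begin{equation}\label{res}
G_{ii}=\max_{v\ne0}\ v_i^2/(v\cdot Av)
\end{equation}
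is the effective resistance between $i$ and $0$. The routing is \emph{reversible} if $B=A$. In that case $\lambda_iG_{ii}$ is the mean number of visits to $i$ made by a customer who starts there.

Put $\nabla_if(n)=f(n+e_i)-f(n)$ and $\nabla f=(\nabla_if)_{i\in M}$. The following identity is known, see \cite{DS08}, \cite{DS15} and, for closed networks, \cite[Lemma 11]{HS}.

\begin{lem}\label{form}
If $f$ and $g$ are $\pi$-integrable and have bounded gradients, then $-E[g\,\Q f]=E[\nabla g\cdot B\nabla f]$.
\end{lem}
\begin{proof}
By (\ref{bal}) the left side is the absolutely convergent sum
\[
\sum_{i,j\in M_0}\lambda_ir_{ij}E[g(n+e_i)(\nabla_if-\nabla_jf)].
\]
Since $\sum_{i,j}\lambda_ir_{ij}(\nabla_if-\nabla_jf)=0$, we may subtract $g(n)$ from $g(n+e_i)$.
\end{proof}

Write $\mathcal E(f)=E[\nabla f\cdot A\nabla f]$. Then $T$ is the best constant in $\Var f\le T\mathcal E(f)$. By (\ref{A}), truncating $f$ does not increase $\mathcal E(f)$, so this inequality extends to all $f\in L^2(\pi)$.

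\subsection{Hazard functions and Poincar\'e constants of the nodes}

Let $\sigma_i^2$ be the variance of $\pi_i$. The \emph{Poincar\'e constant} $C_i$ is the least constant such that $\Var g\le C_i\|\nabla_ig\|^2$ for all bounded functions $g$ of $n_i$. Thus $\lambda_i/C_i$ is the gap of the birth and death process with rates $\lambda_i$ and $\mu_i(\cdot)$, and $\sigma_i^2\le C_i$.

As in \cite{LS}, $\pi_i$ is \emph{strongly light-tailed} if its hazard function $\pi_i(k)/\pi_i([k,\infty))$ is bounded away from zero. This is equivalent to $C_i<\infty$, see \cite[Corollary 3.8]{Liggett} and \cite[Lemma 4.1]{LS}. If some $C_i$ is infinite, then functions of $n_i$ show that $Gap(\Q)=0$. \emph{From now on all $C_i$ are finite.} In particular all $\pi_i$ have exponentially bounded tails. Put
\[
\rho_i=\limsup_k\pi_i(k)^{1/k}<1,\qquad \Phi(\rho)=\frac{\rho}{(1-\sqrt\rho)^2},
\]
\[
L_i=\max\{\sigma_i^2,\ 1-\pi_i(0),\ \Phi(\rho_i)\}.
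\]
We call $\mu_i$ \emph{unimodal} if it is first nondecreasing and then nonincreasing on $\{1,2,\dots\}$. Monotone rates are included. For such rates $\rho_i=\lim_k\lambda_i/\mu_i(k)$.

\begin{lem}\label{node}
If $\mu_i$ is nonincreasing on $\{1,2,\dots\}$, then $C_i\le\Phi(\rho_i)$. If $\mu_i$ is unimodal, then $C_i\le56L_i$.
\end{lem}
\begin{proof}
Drop the index $i$. Let $e(k)=\pi(k+1)/\pi(k)$ and
\[
d(k)=\pi((k,\infty))/\pi(k)=e(k)+e(k)e(k+1)+\dots=e(k)(1+d(k+1)).
\]
We first recall a Hardy inequality from \cite{Liggett}. Suppose that $d(k)\le d$ for $k\ge k_0$, and that $g$ is bounded with $g(k_0)=0$. Let $X^2$ and $Y^2$ be the sums of $\pi g^2$ and $\pi(\nabla g)^2$ over $k\ge k_0$. Then
\[
X^2=\sum_{k\ge k_0}\pi((k,\infty))\,(g(k+1)^2-g(k)^2)\le d(2XY+Y^2),
\]
and therefore
\begin{equation}\label{hardy}
X^2\le H(d)Y^2,\qquad H(d):=\big(d+\sqrt{d^2+d}\,\big)^2\le4d(d+1).
\end{equation}
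Since $H(\rho/(1-\rho))=\Phi(\rho)$, the first claim follows with $k_0=0$.

In the unimodal case, $e$ is nonincreasing up to some $k_1\le\infty$ and nondecreasing afterwards, with limit $\rho<1$. Let $k_0\le k_1$ be the first $k$ with $e(k)<1$. Then $q=\pi(k_0)$ is the largest value of $\pi$. The function $d$ is nondecreasing on $[k_1,\infty)$. For $k<k_1$ the recursion shows that $d(k+1)\ge d(k)$ implies $d(k+2)\ge d(k+1)$. Hence $d$ first decreases and then increases, and
\[
\sup_{k\ge k_0}d(k)\le\max\{(1-q)/q,\ \rho/(1-\rho)\}.
\]
So (\ref{hardy}) holds with the constant $\max\{4(1-q)/q^2,\Phi(\rho)\}$.

On $[0,k_0]$ the ratio $\pi([0,k])/\pi(k)$ is nondecreasing, hence at most $1/q$. The corresponding sums over $k<k_0$ satisfy
\[
X_-^2=\sum_{k<k_0}\pi([0,k])\,(g(k)^2-g(k+1)^2)\le2X_-Y_-/q,
\]
so $X_-^2\le4q^{-2}Y_-^2$. Adding an independent uniform variable on $[0,1]$ to the queue length gives a density bounded by $q$, whose variance is at least $1/(12q^2)$. Thus $q^{-2}\le1+12\sigma^2$. If $k_0=0$, we get $4(1-q)/q^2\le4(1-\pi(0))+48\sigma^2$. If $k_0\ge1$, then $\pi(0)\le1/2$ and $4/q^2\le8(1-\pi(0))+48\sigma^2$. Both bounds are at most $56L$.
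\end{proof}

\section{Spectral gap and queue length variances}

Let $\Sigma={\rm diag}(\sigma_i^2)$, and define
\[
\Tl=\max_{v\neq0}\frac{v\cdot\Sigma v}{v\cdot Av},\qquad
\Tn=\max_iG_{ii}C_i,\qquad \Delta=\max_iG_{ii}(C_i-\sigma_i^2).
\]
Equivalently, $\Tl$ is the largest eigenvalue of the matrix $(\sigma_iG_{ij}\sigma_j)$.

\begin{thm}\label{main}
For every ergodic open Jackson network with strongly light-tailed marginals,
\begin{equation}\label{add}
\Tl\le\frac1{Gap(\Q)}\le\Tl+2\Delta .
\end{equation}
The constant $2$ cannot be lowered, even for reversible routing and bounded nondecreasing service rates. Moreover,
\begin{equation}\label{root}
\frac1{Gap(\Q)}\le\big(\sqrt{\Tl}+\sqrt{\Tn}\,\big)^2 .
\end{equation}
\end{thm}

The inequalities are proved in Section 5, and the optimality of the constant in Example \ref{sharp}.

To see how small the error is, consider the following condition with positive constants $\varphi$, $s$ and $\bar C$.
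\begin{itemize}
\item[(H)] Every nonzero flow between distinct elements of $M_0$ is at least $\varphi$, and $\sigma_i^2\ge s$ and $C_i\le\bar C$ for all $i\in M$.
\end{itemize}
Under (H) we put $t_0=8\bar C^2/(\varphi s)$. This time constant does not involve the size or the shape of the network.

\begin{cor}\label{slow}
Under (H) we have $\Tn\le\sqrt{t_0\Tl}$, and hence
\[
\Tl\le T\le\Tl+2\sqrt{t_0\Tl}.
\]
In particular $Gap(\Q)\,\Tl\to1$ along any sequence of networks with bounded $t_0$ and $Gap(\Q)\to0$.
\end{cor}

For reversible routing and constant rates, $1/\Tn=\min_i(\sqrt{\mu_i}-\sqrt{\lambda_i})^2/(\lambda_iG_{ii})$ is the bottleneck expression of \cite[Theorem 3]{IT}. Along a sequence as in Corollary \ref{slow}, this expression is therefore of a larger order than the gap.

\subsection{Speed of convergence without reversibility}

The gap depends on the routing only through the symmetric matrix $A$. The rate $\alpha_0$ also depends on the direction of the flows. Let $\Td$ be the spectral radius of the nonnegative matrix $B^{-1}\Sigma$. For reversible routing, $\Td=\Tl$. In general, $1/\Td$ is the decay rate of the survival probability of one particle which follows $R$ until it reaches $0$, and which leaves node $i$ at rate $\lambda_i/\sigma_i^2$.

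\begin{thm}\label{rate}
Consider an ergodic open Jackson network with strongly light-tailed marginals and arbitrary routing.

\noindent(i) We have $1/\alpha_0\le(\sqrt{\Td}+\sqrt{\Tn})^2$. Under (H) we also have
\[
1/\alpha_0\le\Td\big(1+(t_0/\Td)^{1/4}\big)^2 .
\]

\noindent(ii) If every $\mu_i$ is nondecreasing and concave on $\Z_+$, then $1/\alpha_0\ge\Td$.

\noindent Consequently $\alpha_0\Td\to1$ along any sequence of networks with nondecreasing concave rates, bounded $t_0$ and $\alpha_0\to0$.
\end{thm}

Part (ii) covers nodes with any number of identical servers. The proof is in Section 5.

\section{Bounds on the spectral gap}

We now turn to networks in which the single-node term need not be small. It then has a counterpart in the lower bound on $T$. Let
\[
T_*=\max\{\Tl,\ \max_iG_{ii}L_i\}.
\]

\begin{prop}\label{two}
Under the assumptions of Theorem \ref{main}, $T\ge T_*$. If all $\mu_i$ are unimodal, then $T\le113\,T_*$. If all $\mu_i$ are nonincreasing on $\{1,2,\dots\}$, then $C_i=\Phi(\rho_i)$, $T_*=\max\{\Tl,\Tn\}$ and $T\le3T_*$.
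\end{prop}
\begin{proof}
By Theorem \ref{main}, $T\ge\Tl\ge G_{ii}\sigma_i^2$. Fix $i$ and put $v=Ge_i/G_{ii}$. Then $v_i=1$, $v\cdot Av=1/G_{ii}$, and $0\le v_j\le1$ by the maximum principle. For $z\ge0$ we use a function of the type introduced in \cite{IT},
\[
F(n)=\prod_j(1+(z-1)v_j)^{n_j},\qquad \nabla F=(z-1)F\,v .
\]
For $z=0$ we have $\mathcal E(F)=\|F\|^2/G_{ii}$, and $(EF)^2\le\pi_i(0)\|F\|^2$ by independence. Hence $T\ge G_{ii}(1-\pi_i(0))$.

Now let $\rho_i>0$ and $z>\rho_i^{-1/2}$, so that $\|F\|=\infty$. Put $F_\ell=F\wedge\ell$. Its gradient vanishes where $F\ge\ell$, so (\ref{A}) gives $\mathcal E(F_\ell)\le(z-1)^2\|F_\ell\|^2/G_{ii}$. For every $c>0$ we have $EF_\ell\le c+\|F_\ell\|\,\pi(F>c)^{1/2}$, and thus $EF_\ell/\|F_\ell\|\to0$ as $\ell\to\infty$. It follows that $T\ge G_{ii}/(z-1)^2$. Letting $z\downarrow\rho_i^{-1/2}$ gives $T\ge G_{ii}\Phi(\rho_i)$.

This proves $T\ge T_*$. Applied to a network with one node, it gives $C_i\ge L_i$. The remaining claims follow from Lemma \ref{node} and $T\le\Tl+2\Tn$.
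\end{proof}

For nonincreasing rates, (\ref{root}) shows in addition that $T/T_*\to1$ when the ratio $\Tn/\Tl$ tends either to $0$ or to $\infty$.

Next we allow breakdowns, in the setting of \cite{SD}, \cite{DS15}. The set $D\subseteq M$ of nodes under repair is an irreducible Markov chain on all subsets of $M$. It has generator $\Q_0$ and stationary law $\pi_0$, and we put $T_0=1/Gap(\Q_0)$. Given $D$, the queues in $D$ are frozen. The others evolve by (\ref{gen}) with a routing matrix $R^D$ on $M_0\setminus D$. We require that $R^\emptyset=R$ and that $(\lambda_i)_{i\in M_0\setminus D}$ is invariant for $R^D$. Then $\pi_0\otimes\pi$ is stationary.

Two rules which meet this requirement are the following. Under \emph{skipping}, $R^D$ is the routing chain observed on $M_0\setminus D$. Under \emph{RS-RD blocking}, which is the rule used in \cite{LS} and needs reversible $R$, a move into $D$ is cancelled. Let $T_{\rm unr}$ be the inverse gap of the joint process.

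\begin{prop}\label{unr}
For an unreliable network as above, with strongly light-tailed marginals,
\[
T_{\rm unr}\le(\Tl+2\Delta+T_0)/p_* ,
\]
where $p_*=\pi_0(\emptyset)$. Under skipping one may take $p_*=\min_i\pi_0\{D:i\notin D\}$. If $R$ is reversible, then $T_{\rm unr}\ge\max\{T_*,T_0\}$ under both skipping and RS-RD blocking.
\end{prop}

Thus for skipping, reversible routing and unimodal rates, $T_{\rm unr}$ is known up to a factor which depends only on the lowest availability of a single node.

\section{Proofs of Theorems \ref{main} and \ref{rate}}

Let $E_i$ denote averaging over $n_i$ with respect to $\pi_i$. For $S\subseteq M$ put
\[
f_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,f ,
\]
and let $H_S$ be the range of this projection. The spaces $H_S$ are orthogonal and $\Var f=\sum_{S\ne\emptyset}\|f_S\|^2$. Vector valued functions are decomposed coordinatewise.

If $i\notin S$, then $\nabla_if_S=0$. If $i\in S$, then $\nabla_if_S\in H_{S\setminus i}\oplus H_S$, because $\nabla_i$ commutes with $E_j$ for $j\ne i$. Therefore
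\begin{equation}\label{level}
(\nabla_if)_S=(\nabla_if_{S\cup i})_S\qquad\text{for all }S\text{ and }i.
\end{equation}

\begin{lem}\label{xy}
Let $f$ be bounded and $i\in S$. There are $x_{S,i}\in H_{S\setminus i}$ and $y_{S,i}\in H_S$ such that
\[
\|f_S\|^2=\langle x_{S,i}+y_{S,i},\nabla_if\rangle,
\]
\[
\|x_{S,i}\|^2\le\sigma_i^2\|f_S\|^2,\qquad\|x_{S,i}\|^2+\|y_{S,i}\|^2\le C_i\|f_S\|^2 .
\]
In particular,
\begin{equation}\label{split}
\|f_S\|\le\sigma_i\|(\nabla_if)_{S\setminus i}\|+\sqrt{C_i}\,\|(\nabla_if)_S\| .
\end{equation}
\end{lem}
\begin{proof}
With the other coordinates fixed and suppressed, put
\[
J(k)=\frac1{\pi_i(k)}\sum_{l>k}\pi_i(l)f_S(l).
\]
This function is bounded, since $\pi_i$ is strongly light-tailed. As $E_if_S=0$, summation by parts gives
\[
E_i[f_S\,g]=E_i[J\,\nabla_ig]
\]
whenever $\nabla_ig$ is bounded. Taking $\nabla_ig=J$ gives $E_iJ^2\le(E_if_S^2)^{1/2}(C_iE_iJ^2)^{1/2}$, so $\|J\|^2\le C_i\|f_S\|^2$. Taking $g=n_i-En_i$ gives $\|E_iJ\|\le\sigma_i\|f_S\|$. Taking $g=f$ gives $\|f_S\|^2=\langle J,\nabla_if\rangle$.

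Set $x_{S,i}=E_iJ$ and $y_{S,i}=J-E_iJ$. These lie in the stated spaces, because the map $f_S\mapsto J$ commutes with $E_j$ for $j\ne i$. The Cauchy--Schwarz inequality now gives (\ref{split}).
\end{proof}

The lemma explains the form of Theorem \ref{main}. At the level $S$, the constant $C_i$ is needed only for coordinates $i\in S$. For all other coordinates the variance suffices. We prove the upper bound in (\ref{add}) in a form which also allows frozen nodes.

\begin{prop}\label{key}
Let $\emptyset\ne U\subseteq M$, and let $A$ be any positive definite matrix indexed by $U$. Define $G$, $\Tl$ and $\Delta$ from $A$ and the nodes in $U$. Then for bounded $f$, with $\nabla_Uf=(\nabla_if)_{i\in U}$,
\[
V:=\sum_{S\ne\emptyset}\frac{|S\cap U|}{|S|}\|f_S\|^2\le(\Tl+2\Delta)\,E[\nabla_Uf\cdot A\nabla_Uf].
\]
\end{prop}
\begin{proof}
For $i\in U$ put $u_i=\sum_{S\ni i}(x_{S,i}+y_{S,i})/|S|$. By Lemma \ref{xy}, $V=E[u\cdot\nabla_Uf]$, so
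\[
V^2\le E[u\cdot Gu]\;E[\nabla_Uf\cdot A\nabla_Uf].
\]
It is enough to show that $E[u\cdot Gu]\le(\Tl+2\Delta)V$.

For $w\in\R^U$ we have $w\cdot Gw\le\Tl\sum_iw_i^2/\sigma_i^2$. Given $I\subseteq U$, split $w$ into its restriction to $U\setminus I$ and its $|I|$ single coordinates in $I$. Convexity gives
\begin{equation}\label{matrix}
w\cdot Gw\le(1+|I|)\Big(\Tl\sum_{i\in U\setminus I}\frac{w_i^2}{\sigma_i^2}+\sum_{i\in I}G_{ii}w_i^2\Big).
\end{equation}
By orthogonality, $E[u\cdot Gu]=\sum_SE[u_S\cdot Gu_S]$, where
\[
(u_i)_S=\frac{x_{S\cup i,i}}{|S|+1}\quad(i\notin S),\qquad (u_i)_S=\frac{y_{S,i}}{|S|}\quad(i\in S).
\]
Let $U_0=\{i\in U:2G_{ii}\sigma_i^2\le\Tl\}$, and apply (\ref{matrix}) to $u_S$ with $I=S\cap U_0$. We collect the terms which belong to a pair $(S,i)$ with $i\in S\cap U$ and $|S|=k$.
\begin{itemize}
\item The function $x_{S,i}/k$ occurs at the level $S\setminus i$. There $i\notin I$ and $1+|I|\le k$, so it contributes at most $\Tl\|x_{S,i}\|^2/(k\sigma_i^2)$.
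\item The function $y_{S,i}/k$ occurs at the level $S$. If $i\notin U_0$, then again $i\notin I$ and $1+|I|\le k$. If $i\in U_0$, then $i\in I$ and $1+|I|\le2k$. In both cases it contributes at most $\beta_i\|y_{S,i}\|^2/k$, where $\beta_i=\min\{\Tl/\sigma_i^2,\,2G_{ii}\}$.
\end{itemize}
By Lemma \ref{xy}, $k$ times the contribution of the pair is at most
\begin{align*}
\Big(\frac{\Tl}{\sigma_i^2}-\beta_i\Big)\|x_{S,i}\|^2+\beta_i\big(\|x_{S,i}\|^2+\|y_{S,i}\|^2\big)
&\le\big(\Tl+\beta_i(C_i-\sigma_i^2)\big)\|f_S\|^2\\
&\le(\Tl+2\Delta)\|f_S\|^2 .
\end{align*}
Summing over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of (\ref{add}) and (\ref{root})]
The function $f(n)=v\cdot n$ has variance $v\cdot\Sigma v$ and $\mathcal E(f)=v\cdot Av$, so $T\ge\Tl$. The upper bound in (\ref{add}) is Proposition \ref{key} with $U=M$.

For (\ref{root}), choose one $i\in S$ for each nonempty $S$. Apply (\ref{split}), Minkowski's inequality and (\ref{res}):
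\begin{align*}
\sqrt{\Var f}&\le\Big(\sum_i\sigma_i^2\|\nabla_if\|^2\Big)^{1/2}+\Big(\Tn\sum_SE[(\nabla f)_S\cdot A(\nabla f)_S]\Big)^{1/2}\\
&\le\big(\sqrt{\Tl}+\sqrt{\Tn}\big)\sqrt{\mathcal E(f)} .\qedhere
\end{align*}
\end{proof}

Condition (H) is used only through the next lemma.

\begin{lem}\label{path}
Assume (H). Let $i=i_0,i_1,\dots,i_l=0$ be distinct, with a nonzero flow in at least one direction between consecutive terms. Then for $z\in\R^M$,
\[
C_iz_i^2\le\Big(t_0\,(z\cdot Az)\sum_{k<l}\sigma_{i_k}^2z_{i_k}^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Write $z_i^2=\sum_{k<l}(z_{i_k}-z_{i_{k+1}})(z_{i_k}+z_{i_{k+1}})$ and use the Cauchy--Schwarz inequality. By (\ref{A}), the squares of the first factors sum to at most $2\,z\cdot Az/\varphi$. The squares of the second factors sum to at most $4s^{-1}\sum_{k<l}\sigma_{i_k}^2z_{i_k}^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{slow}]
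By irreducibility such a path exists from every $i$. The sum in Lemma \ref{path} is at most $\Tl\,z\cdot Az$. Now use (\ref{res}) and (\ref{add}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}(i)]
We construct an equivalent norm in which $P_t$ contracts at the required rate.

\emph{Step 1: the weights.} Fix $\tau>\Td$. The vector $b=\sum_{k\ge0}(\tau^{-1}B^{-1}\Sigma)^kB^{-1}{\bf 1}$ is positive and satisfies $Bb>\tau^{-1}\Sigma b$ coordinatewise. In the same way there is a positive $a$ with $B^\top a>\tau^{-1}\Sigma a$.

Put $b(S)=\min_{j\in S}b_j$, $b(\emptyset)=\infty$ and $b_i^S=b(S\cup i)$, and likewise for $a$. Then
\begin{equation}\label{super}
\frac{(Bb^S)_i}{b_i^S}\ge\frac{\sigma_i^2}\tau{\bf 1}\{b_i\le b(S)\},\qquad
\frac{(B^\top a^S)_i}{a_i^S}\ge\frac{\sigma_i^2}\tau{\bf 1}\{a_i\le a(S)\}.
\end{equation}
Indeed, if $b_i\le b(S)$, then $b_i^S=b_i$ and $b^S\le b$. Otherwise $b^S$ attains its maximum at $i$. In both cases (\ref{B}) gives the claim, and the argument for $a$ is the same.

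For $\theta\in(0,1)$, to be chosen later, and $S\ne\emptyset$, define
\[
w(S)=\Big(\frac{a(S)}{b(S)}\Big)^\theta,\qquad Wf=\sum_{S\ne\emptyset}w(S)f_S,\qquad \mathcal N(f)=\langle Wf,f\rangle .
\]
The form $\mathcal N$ is equivalent to the variance. Let $f=P_tg$ with $g$ bounded. The total jump rate is $\pi$-integrable, so we may differentiate under the expectation. Lemma \ref{form} gives
\[
-\tfrac12\tfrac d{dt}\mathcal N(f)=E[\nabla Wf\cdot B\nabla f]=:\mathcal D .
\]

\emph{Step 2: a lower bound on $\mathcal D$.} By (\ref{level}), $(\nabla_iWf)_S=w(S\cup i)(\nabla_if)_S$. Put
\[
z_i^S=w(S\cup i)^{1/2}\|(\nabla_if)_S\|,\qquad \omega_{ij}^S=\Big(\frac{a_i^Sb_j^S}{a_j^Sb_i^S}\Big)^{1/2}.
\]
Orthogonality and the Cauchy--Schwarz inequality give
\[
\mathcal D\ge\sum_{S\subseteq M}\Big(\sum_{i\in M}\lambda_i(z_i^S)^2-\sum_{i,j\in M}\lambda_ir_{ij}(\omega_{ij}^S)^\theta z_i^Sz_j^S\Big).
\]
We use $\omega^\theta\le1-\theta+\theta\omega$ and, omitting the superscript $S$,
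\[
\omega_{ij}z_iz_j\le\frac12\Big(\frac{b_j}{b_i}z_i^2+\frac{a_i}{a_j}z_j^2\Big).
\]
The term with index $S$ is then at least
\[
(1-\theta)\,z^S\cdot Az^S+\frac\theta2\sum_i\Big(\frac{(Bb^S)_i}{b_i^S}+\frac{(B^\top a^S)_i}{a_i^S}\Big)(z_i^S)^2 .
\]
Let $\mathcal A=\sum_Sz^S\cdot Az^S$ and $\mathcal K_b=\sum_S\sum_{j:\,b_j\le b(S)}\sigma_j^2(z_j^S)^2$, and define $\mathcal K_a$ in the same way. By (\ref{super}),
\begin{equation}\label{D}
\mathcal D\ge(1-\theta)\mathcal A+\frac\theta\tau\cdot\frac{\mathcal K_a+\mathcal K_b}2 .
\end{equation}

\emph{Step 3: an upper bound on $\mathcal N$.} For nonempty $S$, choose $i=i(S)\in S$ with $b_i=b(S)$. By (\ref{split}),
\[
w(S)^{1/2}\|f_S\|\le\sigma_iz_i^{S\setminus i}+\sqrt{C_i}\,z_i^S .
\]
The pairs $(S\setminus i(S),i(S))$ are distinct, and each of them occurs in $\mathcal K_b$. Hence
\[
\sqrt{\mathcal N(f)}\le\sqrt{\mathcal K_b}+Y,\qquad Y^2=\sum_{S\ne\emptyset}C_{i(S)}\big(z_{i(S)}^S\big)^2 .
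\]
By (\ref{res}), $Y^2\le\Tn\mathcal A$.

Under (H) there is a second estimate. Since $Bb>0$, (\ref{B}) shows that each node sends a nonzero flow to some element of $M_0$ with a strictly smaller value of $b$. So there is a path from $i(S)$ to $0$ on which $b\le b(S)$. Lemma \ref{path} and the Cauchy--Schwarz inequality give $Y^2\le(t_0\mathcal A\mathcal K_b)^{1/2}$. Therefore $Y\le\epsilon\sqrt{\mathcal K_b}+\sqrt{t_0\mathcal A}/(4\epsilon)$ for every $\epsilon>0$.

We have shown that
\[
\sqrt{\mathcal N(f)}\le c_1\sqrt{\mathcal K_b}+c_2\sqrt{\mathcal A}
\]
with $(c_1,c_2)=(1,\sqrt{\Tn})$, and under (H) also with $(c_1,c_2)=(1+\epsilon,\sqrt{t_0}/(4\epsilon))$. The same holds with $\mathcal K_a$, the paths now running against the flows.

\emph{Step 4: conclusion.} Take $\theta=c_1\sqrt\tau/(c_1\sqrt\tau+c_2)$ and $\gamma=(c_1\sqrt\tau+c_2)^{-2}$. By the Cauchy--Schwarz inequality, $\gamma\,\mathcal N(f)\le(1-\theta)\mathcal A+\theta\mathcal K_b/\tau$, and likewise with $\mathcal K_a$. So (\ref{D}) gives $\mathcal D\ge\gamma\,\mathcal N(f)$. Consequently
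\[
\|P_tg-Eg\|\le c\,e^{-\gamma t}\|g-Eg\|,
\]
with $c$ independent of $g$ and $t$. As $|P_tg(n)-Eg|\le\pi(n)^{-1/2}\|P_tg-Eg\|$, we obtain $\alpha_0\ge\gamma$. In the second case the best $\epsilon$ gives $c_1\sqrt\tau+c_2=\sqrt\tau+(t_0\tau)^{1/4}$. It remains to let $\tau\downarrow\Td$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}(ii)]
Write $|n|=\sum_in_i$, and let $F_t(n)$ be the mean of $|Z_t|$ given $Z_0=n$.

\emph{Step 1: $F_t$ is convex in each coordinate.} Add to ${\bf Z}$ an extra customer with position $X_t$. At node $j$ it is served at rate $\mu_j(Z_{t,j}+1)-\mu_j(Z_{t,j})\ge0$. It moves according to $R$ and is absorbed at $0$. Then $Z_t+e_{X_t}$ is a copy of the network process. So $\nabla_iF_t(n)\in[0,1]$ is the probability that an extra customer started at $i$ is still present at time $t$.

This construction also couples copies ${\bf Z}\le{\bf Z}'$ started from $n$ and $n+e_i$. Add a further extra customer to each copy, with the same route and the same unit exponential service requirements. By concavity the rates offered by ${\bf Z}'$ never exceed those offered by ${\bf Z}$. By induction along the route, each service ends no earlier in ${\bf Z}'$ than in ${\bf Z}$. Hence $\nabla_iF_t(n+e_i)\ge\nabla_iF_t(n)$.

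\emph{Step 2: a covariance inequality.} We claim that
\begin{equation}\label{cov}
\Cov(n_i,F_t)\ge\sigma_i^2E\nabla_iF_t .
\end{equation}
By (\ref{bal}), the difference of the two sides is $E[\chi(n_i)F_t]$, where
\[
\chi(k)=k-En_i-\sigma_i^2\big(\mu_i(k)/\lambda_i-1\big).
\]
The function $\chi$ is convex and orthogonal to all affine functions. If $\chi\ge0$, it vanishes. Otherwise $\{\chi<0\}$ is an interval $[k_1,k_2]$. Here $k_2<\infty$, since otherwise $E[\chi(n_i)(n_i-k_1+\frac12)]<0$.

Fix the other coordinates. Let $\Lambda$ be the affine function which agrees with $F_t$ at $k_1$ and $k_2$, or a supporting line at $k_1$ if $k_1=k_2$. Then $\chi\cdot(F_t-\Lambda)\ge0$ everywhere, which proves (\ref{cov}).

\emph{Step 3: slow decay.} By the Perron--Frobenius theorem there is $a\ge0$ with $\max_ia_i=1$ and $B^\top a=\Sigma a/\Td$. Let $\psi(t)=\Cov(a\cdot n,F_t)$, so that $\psi(0)>0$. The gradient of $F_t$ is bounded, so we may differentiate under the expectation. Lemma \ref{form} and (\ref{cov}) give
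\[
\psi'(t)=-\frac1{\Td}\sum_ia_i\sigma_i^2E\nabla_iF_t\ge-\frac{\psi(t)}{\Td}.
\]
Thus $\psi(t)\ge\psi(0)e^{-t/\Td}$.

On the other hand, $0\le F_t(n)-F_t(0)\le|n|$ and $EF_t=E|n|$. Cutting off at $|n|=\ell$ twice, we get
\begin{align*}
\psi(t)&\le\ell\,\big(E|n|-F_t(0)\big)+E[|n|^2;|n|>\ell]\\
&\le\ell^2\|\delta_0P_t-\pi\|_{tv}+2E[|n|^2;|n|>\ell].
\end{align*}
For $\ell=t^2$ the last term decays faster than any exponential in $t$. Hence $\alpha_0\le1/\Td$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unr}]
Let $U=M\setminus D$, and let $A^D$, $B^D$ be the matrices built from $R^D$. Let $\mathcal E_0$ be the Dirichlet form of $\Q_0$. By the proof of Lemma \ref{form}, the Dirichlet form of the joint process is
\[
E\,\mathcal E_0(f(\cdot,n))+\sum_D\pi_0(D)\,E[\nabla_Uf(D,\cdot)\cdot A^D\nabla_Uf(D,\cdot)] .
\]

Under skipping, extend $v\in\R^U$ to the vector $\tilde v$ with $B\tilde v=0$ on $D$. Then $B^Dv=B\tilde v$ on $U$, so $v\cdot A^Dv=\tilde v\cdot A\tilde v$. Hence the constants $\Tl$ and $G_{ii}$ of $A^D$ do not exceed those of $A$.

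Put $K=\Tl+2\Delta$. Let $\Gamma_i=\{D:i\notin D\}$ under skipping, and $\Gamma_i=\{\emptyset\}$ in general. Decompose $f(D,\cdot)$ for each $D$. By Proposition \ref{key}, the form is at least
\[
\mathcal E_0(f_\emptyset)+\sum_{S\ne\emptyset}\frac1{|S|}\sum_{i\in S}E\big[\mathcal E_0(f_S)+K^{-1}\pi_0({\bf 1}_{\Gamma_i}f_S^2)\big].
\]
Let $g$ be a function of $D$, and let $c$ be its conditional mean on an event $\Gamma$ of probability $p\ge p_*$. By the Cauchy--Schwarz inequality, $(\pi_0(g)-c)^2\le\frac{1-p}p\Var_{\pi_0}g$. So $\pi_0((g-c)^2)\le T_0\mathcal E_0(g)/p$. Also $c^2\le\pi_0({\bf 1}_\Gamma g^2)/p$. The triangle inequality and the Cauchy--Schwarz inequality now give
\[
\pi_0(g^2)\le\frac{K+T_0}{p_*}\big[\mathcal E_0(g)+K^{-1}\pi_0({\bf 1}_\Gamma g^2)\big].
\]
We apply this to $g=f_S(\cdot,n)$. The upper bound follows, because the variance of $f$ equals $\Var_{\pi_0}f_\emptyset+\sum_{S\ne\emptyset}E\pi_0(f_S^2)$.

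Functions of $D$ alone give $T_{\rm unr}\ge T_0$. For reversible $R$ and $v\in\R^M$ we have $v_U\cdot A^Dv_U\le v\cdot Av$. Indeed, blocking removes terms from (\ref{A}), and under skipping the extension of $v_U$ defined above minimizes (\ref{A}). So functions of $n$ alone give $T_{\rm unr}\ge T\ge T_*$.
\end{proof}

\section{Numerical examples}

\begin{ex}\label{sym}
Take the completely symmetrical network of \cite{IT}, \cite{LS}, with $r_{0i}=1/m$, $r_{ii}=0$ and $r_{ij}=p<1/(m-1)$ for distinct $i,j\in M$. Let the nodes be identical, with variance $\sigma^2$ and Poincar\'e constant $C$. The matrix $A$ has the eigenvalue $\lambda/m$ on constant vectors and $\lambda_1(1+p)$ on their orthogonal complement. Hence $G_{ii}=m\eta/\lambda$, where $\eta=(1-(m-2)p)/(1+p)$, and
\[
\sigma^2\le\lambda T/m\le\sigma^2+2\eta(C-\sigma^2).
\]
For constant rates the best bounds in \cite[Section 6]{LS} read $\eta C\le\lambda T/m\le C$. Take $m=101$, $p=0.0099$ and load $1/2$, so that $\sigma^2=2$ and $C=3+2\sqrt2$. Those bounds place $\lambda T/m$ in $[0.11,\,5.83]$. Theorem \ref{main} places it in $[2,\,2.16]$.
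\end{ex}

\begin{ex}[optimality of the constant]\label{sharp}
In Example \ref{sym} let $\mu_i(1)=\lambda_i$ and $\mu_i(k)=\lambda_i/\epsilon$ for $k\ge2$, where $0<\epsilon<1$. Then $\pi$ does not depend on $p$. As $\epsilon\to0$, $\pi_i$ converges with all moments to the uniform law on $\{0,1\}$, so $\sigma^2\to1/4$. Write $g(k)=g(k\wedge1)+(g(k)-g(k\wedge1))$ and apply (\ref{hardy}) with $k_0=1$ to the second term. This gives $C\le1-\pi_i(0)+\Phi(\epsilon)$, and the right side tends to $1/2$.

Suppose that (\ref{add}) holds with a constant $c\ge0$ in place of $2$. For a polynomial $F$ we have $\mathcal E(F(|n|))=\lambda E(F(|n|+1)-F(|n|))^2$. Let $p\uparrow1/(m-1)$, so that $m\eta\to1$, and then let $\epsilon\to0$. For a centred binomial$(m,\frac12)$ variable $X$ we obtain
\[
\Var F(X)\le\frac{m+c}4\,E(F(X+1)-F(X))^2 .
\]
Choose $F(x)=x-\frac2m(x^2-x)$. Since $\Var X^2=m(m-1)/8$, the left side equals $\frac m4+\frac32+\frac1{2m}$. The expectation on the right equals $1+\frac4m$. Hence $c\ge2(m+1)/(m+4)$ for all $m\ge2$, and so $c\ge2$.
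\end{ex}

\begin{ex}
Let the nodes be the points of $\{1,\dots,N\}^3$. A served customer moves to one of the six neighbours with equal probabilities, and leaves if that neighbour lies outside the cube. Each node receives external arrivals at rate $1/6$ per missing neighbour, so that $\lambda_i=1$. Then $G_{ii}$ is at most the mean number of visits to the origin of the simple random walk on $\Z^3$, which is less than $1.52$. For identical nodes with any service rates such that $C<\infty$, and for every $N$,
\[
0\le\frac1{Gap(\Q)}-\frac{\sigma^2}{1-\cos\frac{\pi}{N+1}}\le3.04\,(C-\sigma^2).
\]
The main term is of order $N^2$, while the error is bounded.
\end{ex}

\begin{ex}
Consider $m\ge2$ single servers of rate $\mu$ in series. A customer leaving the last node returns to the first one with probability $r\in(0,1)$. Fix $\mu$, $r$ and the common load $\rho<1$. Then (H) holds uniformly in $m$, and $1/\Td=\mu(1-\rho)^2(1-r^{1/m})$. Theorem \ref{rate} gives
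\[
\alpha_0=\frac{\mu(1-\rho)^2\log(1/r)}m\,\big(1+O(m^{-1/4})\big).
\]
The three rates attached to this network have different orders. The vector $v_i=\sin(\pi(i-1)/(m-1))$ shows that $Gap(\Q)=O(m^{-2})$. The rate $\alpha_0$ is of order $m^{-1}$. The rate given by the essential spectral radius is $(1-r)\mu(1-\sqrt\rho)^2$ for every $m$, by \cite[Proposition 3.2]{IT}.
\end{ex}

\begin{rem}
Several questions remain open. We have not proved Theorem \ref{rate}(ii) without concavity, and we do not claim that the exponent $1/4$ in part (i) is optimal. For rates which are not unimodal, and $\Delta$ much larger than $\Tl$, we have no matching lower bound on $T$. Finally, for RS-RD blocking the factor $1/\pi_0(\emptyset)$ makes Proposition \ref{unr} accurate only when all nodes are up for a substantial fraction of the time.
\end{rem}

\end{document}
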